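# Negatively correlated extremal points of Bernoulli Fréchet classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension three, the polytope of Bernoulli distributions with common mean $p$ always has an extremal point whose pairwise correlations are all nonpositive. We ask for which $p\le 1/2$ this happens in dimension $d\ge4$. Such a point exists if $p\le 1/(d-1)$, and none exists if $1/(d-1)<p<p_d=2/(1+\sqrt{4d-3})$. At $p_d$, one exists if and only if there is a projective plane with $d$ points. As $d\to\infty$ with $p=o(d^{-1/3})$, existence forces the distance of $dp^2$ from the integers to vanish. Every nonnegative integer occurs as a limit of $dp^2$, and the exponent $1/3$ is optimal. In contrast, the fixed means for which such a point exists in infinitely many dimensions contain a dense $G_\delta$ subset of $(0,1/2)$. We apply these results to variance allocation games.

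## Introduction

Bernoulli vectors with given means model defaults, insurance claims and inclusion in a sample. The class $\mathcal F_d(p)$ of $d$-dimensional Bernoulli probability mass functions (pmfs) with common mean $p$ is a convex polytope (Fontana and Semeraro, 2018). Fontana and Semeraro (2024, 2026) construct extremal points of this polytope algebraically. The strongest positive dependence is always realized by an extremal point, the upper Fréchet bound. Negative dependence is less simple. Cossette et al. (2025) show that the pmfs minimizing aggregate risk form a polytope containing a strongly Rayleigh pmf, but other members of that polytope can have positively correlated pairs.

Fontana and Semeraro (2025) list the extremal points of $\mathcal F_3(p)$ and compute their correlations. For every $p$, one of the listed points is *pairwise negatively correlated* (P-NC), meaning that all its pairwise correlations are nonpositive. We ask whether this persists in higher dimension. Exchanging zeros and ones preserves correlations and extremality, so it suffices to study
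$$\mathcal N_d=\{p\in(0,1/2]:\ \mathcal F_d(p)\text{ has a P-NC extremal point}\}.$$
Thus $\mathcal N_3=(0,1/2]$. We show that this fails for every $d\geq4$, and that membership in $\mathcal N_d$ is subject to arithmetic conditions.

Our first main result finds all the P-NC extremal points for $d\ge4$ and $p<p_d$, where $p_d=2/(1+\sqrt{4d-3})$. They disappear after $1/(d-1)$, and they return at $p_d$ exactly when a projective plane with $d$ points exists. The second result shows that, as $d\to\infty$ with $p\in\mathcal N_d$, the possible finite limits of $dp^2$ are exactly $0,1,2,\dots$. The third shows that every open subinterval of $(0,1/2)$ meets the interior of $\mathcal N_d$ for infinitely many $d$.

The closest earlier results that we know impose equalities on the second moments. Lancaster (1965) shows that $d$ pairwise independent nonconstant variables need at least $d+1$ sample points. Wynn (1977) bounds the support needed for a sampling plan with prescribed inclusion probabilities. It is classical that symmetric designs give examples with small support. In our problem the second moments satisfy only inequalities and the masses are arbitrary, so the design structure has to be derived. Our first result resembles the alternative between near-pencils and projective planes in de Bruijn and Erdős (1948). The design-theoretic tools that we borrow are credited where they are used.

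Section 1 sets up the notation and a link with binary matrices. Section 2 treats the range $p\le p_d$. Sections 3 and 4 consider high dimension, with small and fixed means respectively. Section 5 contains the application to variance allocation, and Section 6 concludes.

## 1. Multivariate Bernoulli distributions

### 1.1 Geometrical representation

Throughout, $p\in(0,1/2]$ is real. For $\boldsymbol X\sim f\in\mathcal F_d(p)$ we write $S=\sum_iX_i$ and $\mu_{ij}=E[X_iX_j]$, and $V$ denotes variance. Then $f$ is P-NC if and only if
$$\mu_{ij}\le p^2\qquad\text{for all }i\ne j.$$
We denote by $\boldsymbol e_i$ the unit vectors, by $\boldsymbol 1_C$ the indicator vector of a set $C$, and by $|\boldsymbol x|$ the number of ones in $\boldsymbol x$. The identity and all-ones matrices are $I$ and $J$.

A pmf is an extremal point of $\mathcal F_d(p)$ if and only if its support is affinely independent (see, e.g., Proposition 3.1 in Fontana and Semeraro, 2026). In particular, an extremal point has at most $d+1$ support points. Our nonexistence results use extremality only through this bound.

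### 1.2 Matrix representation

**Definition 1.1.** A *$(d,k,\lambda)$-matrix* is a nonsingular $d\times d$ binary matrix in which all rows and columns sum to $k$ and any two distinct rows have inner product at most $\lambda$.

**Proposition 1.1.** *Given a $(d,k,\lambda)$-matrix, let $\lambda/k\le p\le k/d$. The pmf with mass $p/k$ on each column and mass $1-dp/k$ on $\boldsymbol 0$ is a P-NC extremal point of $\mathcal F_d(p)$. If $p=k/d$, it is a joint mix, that is, $S$ is constant.*

*Proof.* The means equal $p$, and $\mu_{ij}\le\lambda p/k\le p^2$. The columns are linearly independent, so together with $\boldsymbol 0$ they are affinely independent. If $p=k/d$, then $S=k$. ∎

## 2. Extremal points

The number $p_d$ is the positive root of
$$(d-1)p^2+p=1.$$
For $d\ge4$ we have $1/(d-1)<p_d<1/2$.

Table 1 defines the pmfs that occur below $p_d$. The pmf $\boldsymbol r_0$, defined for $p\le1/d$, is the lower Fréchet bound. The pmf $\boldsymbol r_C$ depends on a set $C\subseteq\{1,\dots,d\}$ with $|C|\ge2$, and is defined when $t=(dp-1)/(|C|-1)$ lies in $(0,p)$.

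| $\boldsymbol x$ | $\boldsymbol r_0$ | $\boldsymbol r_C$ |
|---|---|---|
| $\boldsymbol 0$ | $1-dp$ | $0$ |
| $\boldsymbol e_i,\ i\in C$ | $p$ | $p-t$ |
| $\boldsymbol e_i,\ i\notin C$ | $p$ | $p$ |
| $\boldsymbol 1_C$ | $0$ | $t$ |

*Table 1: The pmfs $\boldsymbol r_0$ and $\boldsymbol r_C$. All other points have mass zero.*

**Theorem 2.1.** *Let $d\ge4$.*

1. *If $p\le1/d$, the only P-NC extremal point of $\mathcal F_d(p)$ is $\boldsymbol r_0$.*
2. *If $1/d<p\le1/(d-1)$, the P-NC extremal points are the $\boldsymbol r_C$ with $|C|\ge1+(dp-1)/p^2$, and there is at least one.*
3. *If $1/(d-1)<p<p_d$, there is no P-NC extremal point.*
4. *If $p=p_d$, there is one if and only if $d=q^2+q+1$ for an integer $q\geq 2$ and a projective plane of order $q$ exists.*

*Proof.* The pmfs in Table 1 belong to $\mathcal F_d(p)$ and have affinely independent supports. The first is P-NC. The second is P-NC exactly when $t\le p^2$, which is the condition on $|C|$ in item 2. Some $C$ satisfies this condition if and only if
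$$0\le 1-dp+(d-1)p^2=(1-p)\bigl(1-(d-1)p\bigr).$$

The incidence matrix $W$ of a projective plane of order $q$ satisfies $WW^\top=qI+J$. It is therefore a $(q^2+q+1,q+1,1)$-matrix, and Proposition 1.1 applies with $p=1/(q+1)=p_d$.

It remains to show that there are no other possibilities. Let $f$ be a P-NC extremal point with $p\le p_d$, so that
$$p<1/2,\qquad (d-1)p^2+p\le1.\tag{2.1}$$
Put $L=\{i:f(\boldsymbol e_i)=0\}$ and $\ell=|L|$. Let $Y$ be the set of support points with at least two ones. Each point of $Y$ has mass at most $p^2$. The support contains $d-\ell$ unit vectors, so $|Y|\le\ell+1$, and equality implies $f(\boldsymbol 0)=0$.

If $\ell=0$, then $Y$ is empty or consists of one point $\boldsymbol 1_C$. The mean constraints give $f=\boldsymbol r_0$ or $f=\boldsymbol r_C$, respectively.

Now let $\ell\ge1$. We prove that $p=p_d$ and that a projective plane with $d$ points exists. The variable $S_L=\sum_{i\in L}X_i$ vanishes at all support points outside $Y$. By the Cauchy–Schwarz inequality,
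$$\ell p^2=\frac{E[S_L]^2}{\ell}\le f(Y)\frac{E[S_L^2]}{\ell}\le f(Y)\bigl(p+(\ell-1)p^2\bigr).\tag{2.2}$$
For $i\in L$, call $Y_i=\{\boldsymbol x\in Y:x_i=1\}$ a *line*. Each line has mass $p$, and hence at least $k=\lceil1/p\rceil\ge3$ points.

*Case 1: $|Y|\le\ell$.* Then $f(Y)\le\ell p^2$, and (2.1) forces equality throughout (2.2). Therefore $\ell=d=|Y|$ and $p=p_d$. Moreover, every point of $Y$ has mass $p^2$, and $\mu_{ij}=p^2$ for all $i\ne j$. It follows that $p=1/k$ and $d=k^2-k+1$, that every line has $k$ points, and that any two lines meet once. The lines cover $d\binom k2=\binom d2$ distinct pairs of points, so they form a projective plane.

*Case 2: $|Y|=\ell+1$.* If $\ell=d$, then
$$1=f(Y)\le(d+1)p^2<(d-1)p^2+p,$$
contrary to (2.1). Hence
$$\ell\le d-1\le\frac1p\Bigl(\frac1p-1\Bigr)\le k(k-1).\tag{2.3}$$

We claim that every point of $Y$ has mass greater than $p^2/2$. Otherwise $f(Y)\le(\ell+\frac12)p^2$, and (2.2) and (2.3) give
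$$\frac{2\ell}{2\ell+1}\le p+(\ell-1)p^2\le1-p^2.$$
The outer terms give $p^2\le1/(2\ell+1)$. The first inequality then gives $p\ge(\ell+1)/(2\ell+1)>1/2$, a contradiction. Since $\mu_{ij}\le p^2$, the claim implies that lines with different indices share at most one point.

Let $\deg(\boldsymbol y)$ be the number of lines through $\boldsymbol y\in Y$. Then
$$(k-1)\deg(\boldsymbol y)\le\ell,\qquad \sum_{\boldsymbol y\in Y}\deg(\boldsymbol y)\ge k\ell.\tag{2.4}$$
Suppose that $\ell<k(k-1)$. All degrees are then at most $k-1$, so $k\ell\le(k-1)(\ell+1)$, that is, $|Y|\le k$. Thus every line equals $Y$, and there are $\ell=k-1\ge2$ of them, which is impossible. Equality therefore holds throughout (2.3), giving $d=k^2-k+1=|Y|$ and $p=1/k=p_d$.

All degrees are now at most $k$. If some line had more than $k$ points, each of its points would have degree at most $k-1$. The degrees would sum to at most $k(\ell+1)-(k+1)<k\ell$, contrary to (2.4). So every line has exactly $k$ points.

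Join two points of $Y$ when no line contains both. The resulting graph has $\binom{\ell+1}2-\ell\binom k2=\binom k2$ edges. A point $\boldsymbol y$ has $\ell-(k-1)\deg(\boldsymbol y)$ neighbours, which is a multiple of $k-1$. The graph therefore consists of a complete graph on $k$ points together with isolated points. Adding those $k$ points as one more line gives a projective plane. ∎

**Remark 1.** The class $\mathcal F_{31}(1/6)$ has a P-NC extremal point. The class $\mathcal F_{43}(1/7)$ has none, since there is no plane of order 6 (Bruck and Ryser, 1949). Deciding the question for $\mathcal F_{157}(1/13)$ is equivalent to deciding whether a plane of order 12 exists.

Theorem 2.1 also settles the question for a stronger dependence notion, for all $p\le1/2$ when $d\geq6$. A pmf is *negatively upper orthant dependent* (NUOD) if $E[\prod_{i\in C}X_i]\le p^{|C|}$ for every $C$. Negatively associated pmfs have this property.

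**Proposition 2.1.** *Let $d\ge6$ and $p\le1/2$. Then $\mathcal F_d(p)$ has an NUOD extremal point if and only if $dp\le1+p^2$.*

*Proof.* If $dp\le1+p^2$, take $\boldsymbol r_0$ or $\boldsymbol r_{\{1,2\}}$.

Conversely, an NUOD extremal point satisfies $f(\boldsymbol x)\le p^{|\boldsymbol x|}$. Its entropy is at most $\log(d+1)$, so
$$dp\log(1/p)\le\log(d+1).$$
This inequality fails at $p=1/2$, since $2^{d/2}>d+1$. It fails at $p_d$, since $dp_d=p_d^{-1}-1+p_d>2$ and $p_d^{-2}>d+1$. By concavity of its left side, it fails on all of $[p_d,1/2]$.

Hence $p<p_d$ and Theorem 2.1 applies. Either $dp\le1$, or $f=\boldsymbol r_C$ and $dp-1\le(|C|-1)p^{|C|}\le p^2$. ∎

## 3. Extremal correlations for small means

The gap in Theorem 2.1 corresponds, roughly, to $0<dp^2<1$. For large $d$ it is the first of many gaps. The reason is that $dp^2$ is the mean of an integer-valued variable, the number of ones shared by two independent copies of $\boldsymbol X$. We use this in a weighted form of the quadratic counting argument of Johnson (1962).

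**Theorem 3.1.** *Let $p\in\mathcal N_d$, and let $\theta$ be the fractional part of $dp^2$. Then*
$$\theta(1-\theta)\le2p(1+dp^2).$$
*In particular, $\operatorname{dist}(dp^2,\mathbb Z)\le4p(1+dp^2)$.*

*Proof.* Let $f$ be a P-NC extremal point, let $\boldsymbol X,\boldsymbol X'\sim f$ be independent, and put $K=\sum_iX_iX_i'$. We have $E[K]=dp^2$ and
$$V(K)=\sum_{i,j}\mu_{ij}^2-d^2p^4\le dp^2(1-p^2).$$
Let $\lambda=\lfloor dp^2\rfloor$ and $g(z)=(z-\lambda)(z-\lambda-1)$. Then
$$E[g(K)]=V(K)-\theta(1-\theta).$$

For integer $z$ we have $g(z)\ge(z-\lambda-1)_+^2$, where the subscript denotes the positive part. We keep only the event $\boldsymbol X=\boldsymbol X'$, and apply the Cauchy–Schwarz inequality to the at most $d+1$ support points:
$$E[g(K)]\ge\sum_{\boldsymbol x}f(\boldsymbol x)^2(|\boldsymbol x|-\lambda-1)_+^2\ge\frac{\bigl(E[(S-\lambda-1)_+]\bigr)^2}{d+1}.$$
Put $u=dp(1-p)$. Since $E[S]-\lambda\ge u$, Jensen's inequality gives
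$$E[g(K)]\ge\frac{(u-1)_+^2}{d+1}\ge\frac{u^2-2u}{d+1}\ge(d-1)p^2(1-p)^2-2p(1-p).$$
Combining these estimates,
$$\theta(1-\theta)\le2dp^3(1-p)+p^2(1-p)^2+2p(1-p)\le2dp^3+2p.$$
Finally, $\min(\theta,1-\theta)\le2\theta(1-\theta)$. ∎

The next theorem shows that no integer can be excluded, and that the restriction disappears at the scale $p\approx d^{-1/3}$.

**Theorem 3.2.** *Consider sequences of pairs $(d,p)$ with $d\to\infty$ and $p\in\mathcal N_d$.*

1. *If $dp^3\to0$, then $\operatorname{dist}(dp^2,\mathbb Z)\to0$.*
2. *The possible finite limits of $dp^2$ are exactly the nonnegative integers. Each is obtained along P-NC extremal points that are joint mixes.*
3. *For every $\theta\in[0,1]$ there is such a sequence with $dp^3\to1$ along which the fractional part of $dp^2$ tends to $\theta$.*

*Proof.* Item 1 follows from Theorem 3.1. If $dp^2$ is bounded, then $dp^3\to0$, so every finite limit is an integer. The limit $0$ is obtained from $\boldsymbol r_0$ with $p=1/d$.

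For an integer $\lambda\ge1$ we use the construction of Füredi (1996). Take a large prime $q\equiv1\pmod\lambda$, and let $G\le\mathbb F_q^*$ have order $\lambda$. Index the rows and columns of $W$ by the $d=(q^2-1)/\lambda$ orbits of $G$ on $\mathbb F_q^2\setminus\{0\}$. Put $W_{uv}=1$ if $u\cdot v\in G$, and $W_{uv}=0$ otherwise.

All rows and columns sum to $q$. Distinct rows have inner product $0$ if their indices are proportional, and $\lambda$ otherwise. Hence
$$WW^\top=\bigl(qI-\lambda I_{q+1}\otimes J_{(q-1)/\lambda}\bigr)+\lambda J.$$
The matrix in parentheses has eigenvalues $q$ and $1$, so $W$ is a $(d,q,\lambda)$-matrix. Since $\lambda<q^2/d$, Proposition 1.1 applies with $p=q/d$. Moreover, $dp^2=\lambda q^2/(q^2-1)\to\lambda$. This proves item 2.

For item 3, let $q$ be prime and choose a uniform random point of $\mathbb F_q^3$. The affine planes fall into $q^2+q+1$ parallel classes of $q$ planes each. Keep either $q-1$ or $q$ planes from each class, and let $X_1,\dots,X_d$ be their indicators. Then $p=1/q$, and $d$ can be any integer from $q^3-1$ to $q^3+q^2+q$. Two distinct planes are disjoint or independent events, so $\boldsymbol X$ is P-NC.

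Every additive character of $\mathbb F_q^3$ is a function of one linear form. Thus $1,X_1,\dots,X_d$ span all functions on $\mathbb F_q^3$, and the $q^3$ values of $\boldsymbol X$ are affinely independent. For $d=q^3+j$ with $0\le j<q^2$, the fractional part of $dp^2$ is $j/q^2$. Let $q\to\infty$ and $j/q^2\to\theta$. ∎

## 4. Extremal correlations for fixed means

We now show that no fixed interval of means is excluded in all large dimensions.

**Theorem 4.1.** *Let $\mathcal I\subseteq(0,1/2)$ be a nonempty open interval. For infinitely many $d$ there is a $(d,k,\lambda)$-matrix with $k/d\in\mathcal I$ and $\lambda<k^2/d$. Consequently, the set of $p$ that belong to $\mathcal N_d$ for infinitely many $d$ contains a dense $G_\delta$ subset of $(0,1/2)$.*

The condition leaves little room: the average inner product of two distinct rows is $k(k-1)/(d-1)$, which is less than one below $k^2/d$.

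Our construction combines several ideas from design theory. It starts from orthogonal designs (Geramita and Seberry, 1979) and realizes their signs by quadratic characters, as de Launey and Dawson (1994) do for generalized Hadamard matrices. It then applies a variant of the conference matrix product of Paley (1933). The last step uses the affine construction of Wallis (1971) and the rank-one blocks of Kharaghani (1985).

Besides Dirichlet's theorem on primes in progressions, we need two published facts.

* **(F1)** A Hadamard matrix of order $4q^4$ exists for every odd $q$ (Muzychuk and Xiang, 2006).
* **(F2)** Fix $n$, and let $Q$ be a sufficiently large odd prime power. Let $\eta$ be the quadratic character of $\mathbb F_Q$. For distinct $c_1,\dots,c_n\in\mathbb F_Q$, every vector in $\{\pm1\}^n$ equals $(\eta(\xi+c_j))_{j\le n}$ for some $\xi$. Indeed, Weil's bound gives $Q/2^n+O_n(\sqrt Q)$ such elements $\xi$ (Lidl and Niederreiter, 1997, Theorem 5.41).

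### 4.1 Arrays of tiles

Fix a power of two $m$ and an integer $a$ with $a/m\in\mathcal I$. For a prime $q\equiv1\pmod{2m}$ put
$$b=\frac{a(q-1)}m,\qquad\alpha=\frac bq,\qquad N=m4^m,\qquad Q=q^4,\qquad T=NQ.$$
Fix $q$ so large that $\alpha\in\mathcal I$ and (F2) holds with $n=2N$. The integer $b$ is even, and $2\le b\le q-3$.

A *tile* of density $\beta$ is a binary matrix, with rows and columns indexed by $\mathbb F_q$, whose rows and columns all sum to $\beta q$. An *array* is a square block matrix of tiles. Its *density matrix* lists the densities of its tiles. Its *centered part* is obtained by subtracting $\beta J_q$ from each tile of density $\beta$. We write $\Pi=I_q-J_q/q$.

Call $h\in\mathbb R^T$ *admissible* if it is the zero vector, the all-ones vector, or a $\pm1$ vector with sum zero.

**Proposition 4.1.** *There is $\gamma>0$ with the following property. For every admissible $h$ there are two $T\times T$ arrays of circulant tiles, with density matrices $\alpha J$ and $\alpha J+\frac2qhh^\top$, whose centered parts $A$ and $B$ satisfy*
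$$AA^\top=\gamma I_T\otimes\Pi,\qquad BB^\top=I_T\otimes E_h,\qquad\sum_{j=1}^T\bigl(A_{ij}B_{lj}+B_{ij}A_{lj}\bigr)=0\quad\text{for all }i,l.\tag{4.1}$$
*Here $A_{ij}$ and $B_{ij}$ are the $q\times q$ blocks, and $E_h$ is a positive semidefinite $q\times q$ matrix.*

*Proof.* *Orthogonal designs.* Let $G$ be the elementary abelian group of order $m$, and let $P_g$ be the permutation matrix of translation by $g\in G$. The matrices
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(2m-j)},\qquad j=1,\dots,2m,$$
are symmetric signed permutation matrices, and they anticommute pairwise. Label them $\Gamma_g,\Gamma'_g$, for $g\in G$. Take a Hadamard matrix $H$ of order $4^m$, and for $x,y\in\mathbb R^G$ define
$$M(x)=\sum_gx_gP_g\otimes\Gamma_gH,\qquad M'(y)=\sum_gy_gP_g\otimes\Gamma'_gH.$$
The $P_g$ are symmetric commuting involutions, so
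$$MM^\top=4^m\|x\|^2I_N,\qquad M'M'^\top=4^m\|y\|^2I_N,\qquad MM'^\top+M'M^\top=0.\tag{4.2}$$
Let $g_i$ be the $G$-component of the index $i\in\{1,\dots,N\}$. The entries have the form $M_{ij}=\epsilon_{ij}x_{g_i+g_j}$ and $M'_{ij}=\epsilon'_{ij}y_{g_i+g_j}$, with fixed signs $\epsilon_{ij},\epsilon'_{ij}$.

Choose $\zeta_1,\dots,\zeta_N\in\mathbb F_Q$ so that the $2N$ elements $\pm\zeta_j$ are distinct. By (F2), there are $\xi_1,\dots,\xi_N$ with
$$\eta(\xi_i-\zeta_j)=\epsilon_{ij},\qquad\eta(\xi_i+\zeta_j)=\epsilon'_{ij}.$$

*The tiles.* For $D\subseteq\mathbb F_q$, let $[D]$ be the circulant tile whose $(z,z')$ entry is one when $z'-z\in D$. Each additive character $\chi$ of $\mathbb F_q$ is an eigenvector of $[D]$, with eigenvalue $\widehat D(\chi)=\sum_{z\in D}\chi(z)$.

The subgroup of index $m$ in $\mathbb F_q^*$ contains $-1$. Take a union of $a$ of its cosets, and multiply it by each of $m$ coset representatives. Label the resulting sets $D_g$, $g\in G$. They have size $b$ and satisfy $D_g=-D_g$, so the numbers $\widehat D_g(\chi)$ are real. Replacing $\chi(z)$ by $\chi(cz)$, $c\neq0$, permutes these numbers. Hence $\sum_g\widehat D_g(\chi)^2$ is the same for all nontrivial $\chi$, and it is positive because $0<b<q$.

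Let $\varphi$ be the zero function, the trivial character, or a nontrivial character of $G$, according to the three types of $h$. Choose sets $D'_g=-D'_g$ of size $b+2\varphi(g)$.

Index the rows and columns of tiles by $\{1,\dots,N\}\times\mathbb F_Q$, and let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_q$ be the trace. In position $((i,u),(j,v))$ of the two arrays put, respectively,
$$\left[D_{g_i+g_j}-\operatorname{Tr}\frac{(u-v)^2}{4(\xi_i-\zeta_j)}\right],\qquad\left[D'_{g_i+g_j}-\operatorname{Tr}\frac{(u-v)^2}{4(\xi_i+\zeta_j)}\right].$$
Their densities are $\alpha$ and $\alpha+\frac2q\varphi(g_i)\varphi(g_j)$. One permutation, applied to the rows and columns of tiles in both arrays, gives the required density matrices. Such a permutation does not affect (4.1).

*The identities.* Centered tiles annihilate the trivial character. Fix a nontrivial $\chi$, and replace each block of $A$ and $B$ by its eigenvalue at $\chi$. This gives $T\times T$ matrices $A_\chi$ and $B_\chi$. It suffices to prove that $A_\chi A_\chi^*=\gamma I$, that $B_\chi B_\chi^*$ is scalar, and that $A_\chi B_\chi^\top+B_\chi A_\chi^\top=0$.

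Put $\psi=\chi\circ\operatorname{Tr}$, and define $Q\times Q$ matrices
$$U(c)_{uv}=\frac1Q\sum_{z\in\mathbb F_Q}\psi\bigl(cz^2+(u-v)z\bigr),\qquad c\in\mathbb F_Q.$$
They are symmetric, and the Fourier basis diagonalizes them with eigenvalues $\psi(cz^2)$. Thus $U(c)U(c')=U(c+c')$, $U(c)^*=U(-c)$ and $U(0)=I$.

The Gauss sum $\omega=\sum_z\psi(z^2)$ satisfies $|\omega|^2=Q$. For $c\ne0$, completing the square gives
$$\psi\Bigl(-\frac{(u-v)^2}{4c}\Bigr)=\frac Q\omega\,\eta(c)\,U(c)_{uv}.$$
Set $x_g=\widehat D_g(\chi)$ and $y_g=\widehat{D'_g}(\chi)$. The $Q\times Q$ blocks of $A_\chi$ and $B_\chi$ in position $(i,j)$ are then
$$\frac Q\omega M(x)_{ij}\,U(\xi_i-\zeta_j),\qquad\frac Q\omega M'(y)_{ij}\,U(\xi_i+\zeta_j).$$
Therefore the $(i,l)$ blocks of $A_\chi A_\chi^*$, $B_\chi B_\chi^*$ and $A_\chi B_\chi^\top+B_\chi A_\chi^\top$ are
$$Q(MM^\top)_{il}\,U(\xi_i-\xi_l),\qquad Q(M'M'^\top)_{il}\,U(\xi_i-\xi_l),\qquad\frac{Q^2}{\omega^2}(MM'^\top+M'M^\top)_{il}\,U(\xi_i+\xi_l).$$
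Now (4.2) proves the claim, with $\gamma=Q4^m\|x\|^2$, which depends on neither $\chi$ nor $h$. ∎

The next proposition confines the second array to the diagonal of an arbitrarily large one.

**Proposition 4.2.** *Let $s-1$ be a prime congruent to $1$ modulo $q$, and let $h$ be admissible. There is an $sT\times sT$ array with density matrix $\alpha J+\frac2qI_s\otimes hh^\top$ whose centered part $C$ satisfies*
$$CC^\top=I_{sT}\otimes\bigl((s-1)\gamma\Pi+E_h\bigr).$$

*Proof.* Let $w_1,\dots,w_s\in\mathbb F_{s-1}^2$ represent the points of the projective line. Let $\iota:\mathbb F_{s-1}^*\to(\mathbb F_q,+)$ be a surjective homomorphism. For $e\ne e'$ put $c(e,e')=\iota(\det(w_e,w_{e'}))$. Since $q$ is odd, $\iota(-1)=0$, so $c$ is symmetric.

As $e''$ ranges over the indices other than $e$ and $e'$, the ratio $\det(w_e,w_{e''})/\det(w_{e'},w_{e''})$ takes each nonzero value once. Hence $c(e,e'')-c(e',e'')$ takes all values in $\mathbb F_q$ equally often.

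Let $\tau=[\{1\}]$ be the cyclic shift, and let $R$ be the permutation matrix of $z\mapsto-z$. Every circulant matrix $F$ satisfies $RF^\top=FR$.

Form an $s\times s$ block matrix of arrays. In position $(e,e')$ with $e\ne e'$, put the first array of Proposition 4.1, with each tile multiplied on the right by $\tau^{c(e,e')}$. In each diagonal position put the second array, with each tile multiplied on the right by $R$. The density matrix is as stated, and the diagonal blocks of $CC^\top$ equal $(s-1)AA^\top+BB^\top$.

Consider the $(e,e')$ block of $CC^\top$ for $e\neq e'$. The block columns $e''\notin\{e,e'\}$ contribute
$$\gamma I_T\otimes\Pi\sum_{e''}\tau^{c(e,e'')-c(e',e'')}.$$
This is zero, because the sum is a multiple of $J_q$. With $c=c(e,e')$, the remaining two block columns contribute, in position $(i,l)$,
$$\sum_j\Bigl(B_{ij}R(A_{lj}\tau^c)^\top+A_{ij}\tau^c(B_{lj}R)^\top\Bigr)=\sum_j\bigl(B_{ij}A_{lj}+A_{ij}B_{lj}\bigr)\tau^cR,$$
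which is zero by (4.1). ∎

### 4.2 Construction of the extremal points

*Proof of Theorem 4.1.* Since $T$ is $4q^4$ times a power of two, (F1) gives a Hadamard matrix of order $T$. Normalize it to have a row of ones. Fix $n\ge2$ with $r=(q^n-1)/(q-1)\ge T$. Let $h_j$, $j\in\mathbb Z_r$, be the $T$ rows of this Hadamard matrix, written as columns, followed by $r-T$ zero vectors. All these vectors are admissible.

For $s$ as in Proposition 4.2, let $W_j$ be the array associated with $h_j$, and let $C_j$ be its centered part. From now on only $s$ varies.

Let $\ell_j$, $j\in\mathbb Z_r$, represent the nonzero linear forms on $\mathbb F_q^n$ up to proportionality. Let $\Lambda_j$ be the $q^n\times q$ binary matrix with a one in position $(x,z)$ when $\ell_j(x)=z$. Put $\Pi'=I_{q^n}-J_{q^n}/q^n$. Then
$$\Lambda_j^\top\Lambda_j=q^{n-1}I,\qquad\Lambda_j^\top\Lambda_{j'}=q^{n-2}J\quad(j\ne j'),\qquad\sum_j\Lambda_j\Pi\Lambda_j^\top=q^{n-1}\Pi'.\tag{4.3}$$
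The last identity holds because each nonzero vector is annihilated by exactly $(q^{n-1}-1)/(q-1)$ of the forms.

Let $W$ be the $r\times r$ block matrix whose $(u,v)$ block, for $u,v\in\mathbb Z_r$, is
$$(I_{sT}\otimes\Lambda_j)\,W_j\,(I_{sT}\otimes\Lambda_j)^\top,\qquad j=u+v.$$
Each row of $\Lambda_j$ has a single one, so $W$ is binary. Its order is $d=rsTq^n$. Separating densities from centered parts gives
$$W-\alpha J=\frac2q\,Z\otimes J_{q^n}+\widetilde C.$$
Here $Z$ has $(u,v)$ block $I_s\otimes h_{u+v}h_{u+v}^\top$, and $\widetilde C$ is defined as $W$ is, with $C_j$ in place of $W_j$.

The Hadamard relations show that $ZZ^\top=T^2I$ and that all rows and columns of $Z$ sum to $T$. Every $q^n\times q^n$ block of $\widetilde C$ has zero row and column sums. Hence $(Z\otimes J_{q^n})\widetilde C^\top=0$, and all rows and columns of $W$ sum to
$$k=\alpha d+2Tq^{n-1}.$$

Since $C_j(I_{sT}\otimes J_q)=0$, the second identity in (4.3) shows that the $(u,u')$ block of $\widetilde C\widetilde C^\top$ vanishes for $u\neq u'$. The other two identities and Proposition 4.2 now give
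$$(W-\alpha J)(W-\alpha J)^\top=I_{rsT}\otimes\Omega_s,$$
where
$$\Omega_s=4T^2q^{n-2}J_{q^n}+(s-1)\gamma q^{2n-2}\,\Pi'+q^{n-1}\sum_j\Lambda_jE_{h_j}\Lambda_j^\top.$$
The sum of the first two terms is positive definite, and the third is positive semidefinite. Only the second depends on $s$, and its off-diagonal entries tend to $-\infty$. For large $s$, therefore, $\Omega_s$ is positive definite with negative off-diagonal entries.

Finally,
$$WW^\top=I_{rsT}\otimes\Omega_s+(2\alpha k-\alpha^2d)J,$$
and $k>\alpha d$ implies $0<2\alpha k-\alpha^2d<k^2/d$. Thus $W$ is nonsingular, and it is a $(d,k,\lambda)$-matrix with $\lambda=2\alpha k-\alpha^2d<k^2/d$. There are infinitely many choices of $s$, and $k/d=\alpha+2/(qrs)$ lies in $\mathcal I$ for large $s$. This proves the first assertion.

By Proposition 1.1, $\mathcal N_d$ contains the nondegenerate interval $[\lambda/k,k/d]$, whose interior meets $\mathcal I$. Hence $\bigcup_{d\ge d_0}\operatorname{int}\mathcal N_d$ is open and dense in $(0,1/2)$ for every $d_0$. Baire's theorem gives the second assertion. ∎

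## 5. Variance allocation in $\mathcal F_d^\Sigma(p)$

Let $\mathcal F_d^\Sigma(p)$ be the class of pmfs in $\mathcal F_d(p)$ that are $\Sigma$-countermonotonic in the sense of Puccetti and Wang (2015). By Theorem 4.1 in Cossette et al. (2025), these are the pmfs for which $S$ is minimal in convex order, that is, $S\in\{\lfloor dp\rfloor,\lceil dp\rceil\}$ almost surely. They form a face of $\mathcal F_d(p)$.

Colini-Baldeschi et al. (2018) associate with $\boldsymbol X$ the variance game $\nu(C)=V(\sum_{i\in C}X_i)$. They prove that its Shapley value is $\phi_i(\nu)=\operatorname{Cov}(X_i,S)$. For distinct $i,j\notin C$,
$$\nu(C\cup\{i,j\})-\nu(C\cup\{i\})-\nu(C\cup\{j\})+\nu(C)=2\operatorname{Cov}(X_i,X_j).$$
So $\nu$ is submodular exactly when $\boldsymbol X$ is P-NC.

**Proposition 5.1.** *Let $d\ge4$ and $1/d<p<p_d$. Some extremal point of $\mathcal F_d^\Sigma(p)$ has a submodular variance game if and only if $dp\le1+p^2$. In that case these extremal points are the $\boldsymbol r_C$ with $|C|=2$, and*
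$$\phi_i(\nu)=(1-p)(dp-1)\quad(i\in C),\qquad\phi_i(\nu)=-p(dp-1)\quad(i\notin C).$$

*Proof.* By Theorem 2.1, such a point is some $\boldsymbol r_C$. Under $\boldsymbol r_C$ the sum takes exactly the values $1$ and $|C|$, so $\boldsymbol r_C\in\mathcal F_d^\Sigma(p)$ if and only if $|C|=2$. Then $t=dp-1$, and the P-NC condition is $dp-1\le p^2$. Finally, $E[X_iS]$ equals $p+t$ for $i\in C$ and $p$ otherwise, while $E[X_i]E[S]=dp^2$. ∎

The joint mixes of Sections 3 and 4 belong to $\mathcal F_d^\Sigma(p)$. Hence, along extremal points of these faces with submodular games and $d\to\infty$, the possible finite limits of $dp^2$ are again the nonnegative integers. The possible limits of $p$ are all the numbers in $[0,1/2]$.

**Remark 2.** For $d=3$ and $1/3<p<1/2$, the pmfs $\boldsymbol r_C$ are the points $\boldsymbol r_6,\dots,\boldsymbol r_9$ in Table 2 of Fontana and Semeraro (2025). The first three have $|C|=2$, and they are P-NC when $p\le(3-\sqrt5)/2$. The statements there that these points have a positively correlated pair, and that their games are not submodular, therefore require $p>(3-\sqrt5)/2$.

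## 6. Conclusion and further research

Three is the largest dimension in which every class $\mathcal F_d(p)$ has a P-NC extremal point. In higher dimension we have determined $\mathcal N_d$ below $p_d$ and identified the finite limits of $dp^2$. We have also shown that a dense $G_\delta$ set of means occurs in infinitely many dimensions.

We have not described $\mathcal N_d$ completely. By Theorem 2.1, doing so for all $d$ would determine the orders of finite projective planes. Two weaker questions remain. Does every $p\in(0,1/2]$ belong to $\mathcal N_d$ for infinitely many $d$? Does the Lebesgue measure of $\mathcal N_d$ tend to zero? The dimensions in Theorem 4.1 are very large, and its proof gives no positive lower bound on the measure of the resulting $G_\delta$ set.
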